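\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\OPT}{OPT}

\title{Socially Fair Clustering: The Limits of Local Search on Group Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local search for $\ell_p$-Socially Fair Clustering with $\ell$ groups. For fixed $p$, \citet{AMS} obtained an $O(\log\ell)$-approximation by swapping one center at a time so as to decrease an $\ell_q$ norm of the group costs. Linear programming gives the better factor $O(\log\ell/\log\log\ell)^{1/p}$. We allow swaps of $t$ centers and any potential that is a function of the vector of group costs, and prove unconditional bounds on the locality gap.
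\begin{enumerate}
\item For every $p$ and $t\le\ell^{1-\varepsilon}$, every such potential has locality gap $\Omega_\varepsilon(\log\ell)$. In this range the single-swap algorithm is therefore optimal up to a constant factor, and for fair $k$-means the loss in the sum of squared distances is $\Theta(\log^2\ell)$.
\item For $p=1$ and fixed $t$, we find the leading constant. The smallest locality gap of a monotone potential is $2\ln\ell/\ln\frac{2t+1}{t+1}\pm O(\log\log\ell)$.
\item For $p=1$ and every $t\ge\ell$, the smallest locality gap of a monotone potential is $\Theta(\log\ell/\log\log\ell)$. No swap size depending only on $\ell$ makes it constant.
\item For $p=1$ and swaps of constant size, a constant locality gap requires $\Omega(\ell)$ additional centers. With $O(\ell/\varepsilon^3)$ additional centers and swaps of size $O(1/\varepsilon)$, there is a potential with gap at most $3+\varepsilon$.
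\end{enumerate}
\end{abstract}

\section{Introduction}
\subsection{Overview}
A clustering with low total cost may serve one part of the population badly. Socially Fair Clustering \citep{ABV,GSaV} guards against this by judging a solution by the group that it serves worst. The input consists of a finite metric space $(X,d)$, candidate centers $F\subseteq X$, an integer $k$, and weights $w_i:X\to\mathbb R_{\ge0}$ describing $\ell$ possibly overlapping groups. For $1\le p<\infty$, the cost of group $i$ under centers $C\subseteq F$ is
\[
z_i(C)=\Bigl(\sum_{u\in X}w_i(u)\,d(u,C)^p\Bigr)^{1/p}.
\]
We call $z(C)=(z_1(C),\dots,z_\ell(C))$ the \emph{cost vector}. The $\ell_p$-Clustering problem asks for $k$ centers minimizing $\|z(C)\|_\infty$, and we denote the minimum by $\OPT$.

Local search is among the simplest methods for clustering: keep exchanging a few centers for as long as this improves the solution. With several groups, the designer has to decide what counts as an improvement, since most exchanges help some groups and hurt others. The natural approach is to fix a \emph{potential} $\Phi:\mathbb R_{\ge0}^\ell\to\mathbb R$ and accept an exchange when it lowers $\Phi(z(C))$. The potential could be the maximum, an $\ell_q$ norm, a soft maximum, an ordered weighted average, or something less regular. We ask what the best choice achieves, and how much larger exchanges and additional centers can help.

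\subsection{Known results}
The case $p=1$ was first considered by \citet{AGGN} under the name robust $k$-median. \citet{MV} gave an $O(\log\ell/\log\log\ell)^{1/p}$-approximation by rounding a linear program. For $p=1$, no polynomial-time algorithm does asymptotically better unless NP has subexponential-time algorithms \citep{BCMN}. Constant factors are possible with $\ell$ additional centers or in time $n^{O_p(\ell^2)}$ \citep{GSiV}, and also in time $f(\ell,p)\,n^{O(1)}$ \citep{AMS}.

For one group and $p=1$, \citet{Arya} showed that swaps of $t$ centers have locality gap exactly $3+2/t$. \citet{GT} proved an $O(p)$ bound for one group and general $p$, together with an $\Omega(p)$ example.

For many groups, \citet{AMS} proved that single swaps give an $O(q)$-approximation to $\|z(C)\|_q$ when $q\ge p$. With $q=\log\ell$, this is an $O(\log\ell)$-approximation for $\ell_p$-Clustering. They point out that for $p=1$ it falls short of linear programming by a factor of $\log\log\ell$. For $p=1$, they also give a local search that achieves $3+\varepsilon$ and opens $\ell^{O_\varepsilon(\log\log\ell)}$ additional centers.

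The example of Gupta and Tangwongsan shows that the $O(q)$ analysis is tight, but it concerns only the $\ell_q$ norm. The hardness result does not exceed $\log\ell/\log\log\ell$, and it does not apply to neighborhoods of superpolynomial size. To our knowledge, it was open whether a different potential or larger swaps could match linear programming.

\subsection{Other related work}
Local search with a potential other than the objective is called non-oblivious \citep{KMSV}. For $k$-median, \citet{CGHOS} beat the factor $3$ with a potential that also uses second-nearest centers. Such a potential is not a function of the cost vector, and our lower bounds do not cover it.

Our proofs draw on several earlier ideas. The geometric level structure in Sections~\ref{sec:general} and~\ref{sec:exact} comes from the tenure game of \citet{Spencer}; a similar halving argument appears in online load balancing \citep{ANR}. Levels of factorially growing size appear in lower bounds on the price of anarchy \citep{CV}. The metric in Section~\ref{sec:exact} is modeled on the tight example of \citet{Arya}. Our upper bounds combine the test swaps of \citet{Arya} and \citet{GT} with exponential potentials \citep{ES,AAFPW} and with a barrier potential in the spirit of \citet{BSS}.

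\subsection{Our results}
Fix $p$, a swap size $t\ge1$, and a number $s\ge0$ of additional centers. A \emph{solution} is a set $C\subseteq F$ of $k+s$ centers. Its \emph{neighbors} are the solutions $C'$ with $|C'\setminus C|\le t$. It is a \emph{local optimum} of $\Phi$ if no neighbor has $\Phi(z(C'))<\Phi(z(C))$. The \emph{locality gap} of $\Phi$ is the least $\alpha$ such that $\|z(C)\|_\infty\le\alpha\OPT$ for all local optima of all instances with $\ell$ groups. Here $\OPT$ always refers to $k$ centers. Thus the gap is the guarantee of local search started from an arbitrary solution.

We say that $z'$ \emph{dominates} $z$ if $z'_i\ge z_i$ for all $i$, and that $\Phi$ is \emph{monotone} if this implies $\Phi(z')\ge\Phi(z)$. Let $\Gamma_p(\ell,t)$ be the infimum of the locality gap over monotone potentials when $s=0$.

\subsubsection{A lower bound for every potential}
Our first result makes no assumption on the function $\Phi$, not even monotonicity.

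\begin{theorem}\label{thm:general}
Let $p\ge1$, $t\ge1$, $s\ge0$, and suppose that $L=\ell/(t+s)\ge16$. Every function $\Phi:\mathbb R_{\ge0}^\ell\to\mathbb R$ has locality gap at least $2\log_2L-O(\log\log L)$.
\end{theorem}

For fixed $p$ and $\varepsilon$, the $O(\log\ell)$ guarantee of \citet{AMS} is therefore optimal among all potentials, even with swaps of size $\ell^{1-\varepsilon}$ and with $\ell^{1-\varepsilon}$ additional centers. The bound does not decrease with $p$. In the usual squared objective for fair $k$-means, local search loses $\Theta(\log^2\ell)$, whereas linear programming loses $O(\log\ell/\log\log\ell)$.

\subsubsection{The optimal locality gap}
Next we determine the leading constant. Let
\[
c_t=\frac{2}{\ln\frac{2t+1}{t+1}},\qquad\text{so that}\quad c_1\approx4.93,\quad c_2\approx3.92,\quad \lim_{t\to\infty}c_t=\frac2{\ln2}.
\]

\begin{theorem}\label{thm:exact}
For all $\ell\ge16$, $t\ge1$ and $p\ge1$,
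\[
\Gamma_p(\ell,t)\le c_t\ln\ell+O(p+\log\log\ell)
\qquad\text{and}\qquad
\Gamma_1(\ell,t)\ge c_t\ln\ell-O(\log t+\log\log\ell).
\]
\end{theorem}

For $p=1$, this is the many-group counterpart of the bound $3+2/t$. The potential behind the upper bound is explicit and needs no estimate of $\OPT$. For any fixed $p$, the two theorems also give $\Gamma_p(\ell,t)=(2+o(1))\log_2\ell$ when $t\to\infty$ and $t=\ell^{o(1)}$.

\subsubsection{Large swaps}
Swaps of size $\ell$ recover the missing factor of $\log\log\ell$ when $p=1$. Still larger swaps gain at most a constant factor, although other algorithms achieve a constant approximation in the time that it takes to enumerate them.

\begin{theorem}\label{thm:large}
For every $p\ge1$ and every $t$,
\[
\Gamma_p(\ell,t)^p\ge(1-o(1))\frac{\ln\ell}{\ln\ln\ell},
\]
already on line metrics with $k=O(t\log^2\ell)$. For $t\ge\ell$, we have $\Gamma_1(\ell,t)\le(4+o(1))\ln\ell/\ln\ln\ell$. The $o(1)$ terms depend only on $\ell$.
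\end{theorem}

\subsubsection{Additional centers}
By Theorem~\ref{thm:general}, a constant gap with constant swap size requires $s=\Omega(\ell)$. For $p=1$, linearly many additional centers also suffice, and they give nearly the same gap as for one group.

\begin{theorem}\label{thm:extra}
Let $p=1$, $0<\varepsilon\le1/2$ and $s\ge11t\ell/\varepsilon^2$. There is a monotone potential with locality gap at most $3+2/t+10\varepsilon$.
\end{theorem}

So local search reaches $3+\varepsilon$ with $O(\ell/\varepsilon^3)$ additional centers, in place of the quasi-polynomial number used by \citet{AMS}.

We do not determine the leading constant for $p>1$ and fixed $t$. For $p=1$, the order of the gap remains open when $t<\ell$ and $t=\ell^{1-o(1)}$; for $p>1$, it remains open for all $t\ge\ell^{1-o(1)}$.

\section*{Organization}
Section~\ref{sec:prelim} collects the common tools, and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:general}, \ref{sec:exact} and~\ref{sec:large} prove Theorems~\ref{thm:general}, \ref{thm:exact} and~\ref{thm:large}. Appendix~\ref{sec:extra} proves Theorem~\ref{thm:extra}.

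\section{Preliminaries}\label{sec:prelim}
All our lower bounds use the following notion, which does not refer to a potential.

\begin{definition}
Fix $p,t,s$. A finite nonempty set $Z\subseteq\mathbb R_{\ge0}^\ell$ is a \emph{trap with optimum $\omega>0$} if, for every $z\in Z$, there are an instance with $\OPT=\omega$ and a solution $C$ with $z(C)=z$ such that the cost vector of every neighbor of $C$ dominates some member of $Z$. The trap is \emph{exact} if these cost vectors all belong to $Z$.
\end{definition}

\begin{lemma}\label{lem:trap}
If $Z$ is a trap with optimum $\omega$, then every monotone potential has locality gap at least $\min_{z\in Z}\|z\|_\infty/\omega$. If $Z$ is exact, this holds for every potential.
\end{lemma}
\begin{proof}
Choose $z\in Z$ minimizing $\Phi$. The solution associated with $z$ is a local optimum.
\end{proof}

Within each of our traps, the instances differ only in their weights. The lower bounds therefore hold even if $\Phi$ may depend on the metric, $F$, $k$ and $\OPT$.

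We will use bipartite Ramanujan multigraphs, which exist for all sizes and degrees \citep{MSS}. With the expander mixing lemma, they give the following.

\begin{claim}\label{cl:expander}
For all integers $\Delta\ge3$ and $N\ge1$, there is a $\Delta$-regular bipartite multigraph with $N$ vertices on each side in which any two sets $U,W$ on opposite sides are joined by at most $\Delta|U||W|/N+2\sqrt{\Delta|U||W|}$ edges.
\end{claim}

For upper bounds we use sums $\Psi(z)=\sum_i\psi(z_i)$. The next lemma makes such a sum independent of the scale of the instance, in the way that one defines an Orlicz norm.

\begin{lemma}\label{lem:gauge}
Let $\psi:[0,\infty)\to(0,\infty]$ be continuous, nondecreasing and unbounded, and let $K>\ell\psi(0)$. Suppose that, in every instance with $\OPT\le1$, every solution with $\Psi(z(C))=K$ has a neighbor with $\Psi(z(C'))<K$. Then the monotone potential
\[
\Phi(z)=\inf\{\sigma>0:\Psi(z/\sigma)\le K\}
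\]
has locality gap at most $\sup\{x:\psi(x)\le K\}$.
\end{lemma}
\begin{proof}
Let $C$ be a local optimum with cost vector $z\ne0$, and put $\sigma=\Phi(z)>0$. By continuity, $\Psi(z/\sigma)=K$. If $\sigma\ge\OPT$, divide all distances by $\sigma$ and apply the hypothesis. It gives a neighbor whose original cost vector $z'$ satisfies $\Psi(z'/\sigma)<K$. Then $\Phi(z')<\sigma$, a contradiction. So $\sigma<\OPT$, while $\psi(z_i/\sigma)\le K$ for every $i$.
\end{proof}

Finally, we recall the test swaps of \citet{Arya} and \citet{GT}. Assume $\OPT\le1$, let $O$ be an optimal set of $k$ centers, and let $C$ be a solution with cost vector $z$. For $o\in O$, let $\gamma(o)$ be a nearest center in $C$. For $u\in X$, let $c(u)\in C$ and $o(u)\in O$ be nearest centers, at distances $x_u$ and $x_u^*$. For $A\subseteq C$ and $B\subseteq O$, put
\[
a_i(B)=\sum_{u:\,o(u)\in B}w_i(u)\bigl(x_u^p-(x_u^*)^p\bigr)_+,\qquad
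g_i(A)=\sum_{u:\,c(u)\in A}w_i(u)\bigl((x_u+2x_u^*)^p-x_u^p\bigr),
\]
where $x_+=\max(x,0)$. Both set functions are nonnegative and additive. From $\OPT\le1$ and Minkowski's inequality,
\begin{equation}\label{eq:totals}
z_i^p-1\le a_i(O)\le z_i^p,\qquad g_i(C)\le(z_i+2)^p-z_i^p.
\end{equation}
Call a pair $(A,B)$ \emph{safe} if $|A|=|B|\le t$ and $\gamma(o)\notin A$ for all $o\in O\setminus B$.

\begin{lemma}\label{lem:swaps}
\begin{enumerate}
\item For every safe pair $(A,B)$, there is a neighbor $C'$ with $z_i(C')^p\le z_i^p-a_i(B)+g_i(A)$ for all $i$.
\item There is a family of safe pairs with rates $\mu(A,B)>0$ such that each $o\in O$ lies in $B$ at total rate exactly $1$, and each $c\in C$ lies in $A$ at total rate at most $\kappa=1+1/t$. Moreover, $s$ centers of $C\setminus\gamma(O)$ lie in none of the sets $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, take $C'=(C\setminus A)\cup B$, and put back centers of $A$ if this set is too small. Consider a point $u$. If $o(u)\in B$, its new distance is at most $x_u^*$. If $c(u)\notin A$, its new distance is at most $x_u$. If neither holds, then $\gamma(o(u))$ remains open, and its distance from $u$ is at most $x_u^*+d(o(u),c(u))\le x_u+2x_u^*$. In each case, the change in $w_i(u)d(u,C)^p$ is at most the contribution of $u$ to $g_i(A)-a_i(B)$.

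For item 2, let $O_c=\gamma^{-1}(c)$ for $c\in\gamma(O)$. Choose disjoint sets $D_c\subseteq C\setminus\gamma(O)$ with $|D_c|=|O_c|-1$. Exactly $s$ centers of $C\setminus\gamma(O)$ are left over. If $|O_c|\le t$, use the pair $(D_c\cup\{c\},O_c)$ at rate $1$. Otherwise, use every pair $(\{c'\},\{o\})$ with $c'\in D_c$ and $o\in O_c$ at rate $1/|D_c|$. Each such $c'$ then has total rate $|O_c|/|D_c|\le1+1/t$.
\end{proof}

Given pairs with rates, the \emph{drift} of group $i$ is $\sum\mu(A,B)\bigl(\psi(z_i(C'))-\psi(z_i)\bigr)$, where $C'$ is the neighbor from item 1. If the drifts have a negative sum, some neighbor lowers $\Psi$. To bound a drift we separate the two effects of a swap: for convex $\varphi$ and $0\le a\le y$, $g\ge0$,
\begin{equation}\label{eq:split}
\varphi(y-a+g)-\varphi(y)\le\bigl(\varphi(y-a)-\varphi(y)\bigr)+\bigl(\varphi(y+g)-\varphi(y)\bigr).
\end{equation}

\section{Proof Overview}\label{sec:overview}
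\subsection{A lower bound for every potential (Section~\ref{sec:general})}
A trap is a winning strategy in a game. The position is a cost vector. An adversary presents an instance that realizes it, the algorithm makes any swap, and the adversary may then choose a new instance for the new vector. The adversary wins if some coordinate stays large forever. Lemma~\ref{lem:trap} turns such a strategy into a single bad instance for any given potential.

Suppose that every swap resets a small fraction of the groups to cost $1$ and adds $2$ to the cost of an equal fraction. Then a population in which a $2^{-r}$ fraction of the groups have cost at least $2r+1$ reproduces itself, and its largest cost is about $2\log_2\ell$. We realize this by placing each group on an edge between an optimal center and a current center. Opening the former resets the group, and closing the latter raises it. An expander ensures that few groups are affected in both ways.

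\subsection{The optimal locality gap (Section~\ref{sec:exact})}
By Lemma~\ref{lem:swaps} and convexity, the worst case for a group is to be reset at rate $1$ and raised by $2$ at rate $\kappa$. The tail of this process decays by a factor $1+1/\kappa=\frac{2t+1}{t+1}$ per step, and an exponential potential gives the upper bound.

To match it, we need closings to be concentrated on a $1/\kappa$ fraction of the current centers. We make each of the other centers the hub of a star with $t+1$ optimal centers as leaves. A swap that closes a hub cannot open all its leaves, and the cost located at an unopened leaf at least doubles.

\subsection{Large swaps (Section~\ref{sec:large})}
When $t$ is large, the adversary offers one swap with a large effect and a great many swaps with tiny effects. The groups form teams. Tiny swaps only move cost within a team. The large swap promotes one member of each team, and the promoted groups form the teams of the next rank. A team of rank $r$ needs $r+1$ members, so reaching rank $R$ takes about $(R+1)!$ groups.

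\section{Lower bound for every potential}\label{sec:general}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $L$ exceeds a large absolute constant. Put $m=t+s$, $b=\lceil\ln L\rceil$ and $\Delta=4(b+1)^2$.

\paragraph{The graph.}
Apply Claim~\ref{cl:expander} with $N=b(b+1)m$. Merge the vertices on one side in bundles of $b+1$, and on the other side in bundles of $b$. This gives a bipartite multigraph with sides $O$ and $C$ and edge set $E$, where
\[
|O|=bm,\qquad |C|=(b+1)m,\qquad |E|=4b(b+1)^3m.
\]
Let $A\subseteq C$ and $B\subseteq O$ have the same size $j\le t$. Exactly $(b+1)\Delta j$ edges meet $B$, and exactly $b\Delta j$ meet $A$. The number that meet both is at most
\[
\Delta j^2/m+2\sqrt{\Delta}\,(b+1)j\le2\Delta j.
\]
Hence at least $(b-2)\Delta j$ edges meet $A$ but not $B$.

\paragraph{The trap.}
Let $\rho=1+\frac{b+1}{b-2}$ and $R=\lfloor\log_\rho(\ell/(2|E|))\rfloor$. Since $\ln\rho=\ln2+O(1/b)$, we have $R\ge\log_2L-O(\log\log L)$. Set $M_{R+1}=0$, $M_R=1$, and $M_{r-1}=\lceil\rho M_r\rceil$ for $1\le r\le R$. As $\rho\ge2$, we have $M_{r-1}+1\le\rho(M_r+1)$, and so $M_0|E|\le2\rho^R|E|\le\ell$.

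Say that a group of cost $2r+1$ has \emph{level} $r$. Let $Z$ consist of the vectors in $\{1,3,\dots,2R+1\}^\ell$ in which, for each $0\le r\le R$, at least $M_r|E|$ groups have level at least $r$. This set is nonempty, and all its members have maximum $2R+1$. By Lemma~\ref{lem:trap}, it suffices to show that $Z$ is an exact trap with optimum $1$.

\paragraph{The metric.}
Join every $o\in O$ to every $c\in C$ by a segment of length $1$. On this segment, for each $0\le r<R$, mark the point $u_{o,c,r}$ at distance $1/(2r+2)$ from $o$. Also attach a point $u_o$ to each $o$ by a segment of length $1/(2R)$. Let $X$ consist of $O$, $C$ and these points, with shortest-path distances. Set $F=O\cup C$ and $k=|C|-s\ge|O|$.

To \emph{place} a group of level $r<R$ on an edge $(o,c)$, give it weight $(2r+2)^p$ at $u_{o,c,r}$ and no weight elsewhere. The group then has cost $1$ if served by $o$, cost $2r+1$ if served by $c$, cost $2r+3$ if served by another center of $C$, and cost $4r+3$ if served by another center of $O$. To place a group of level $R$ on $(o,c)$, give it weight $(2R)^p$ at $u_o$. It has cost $1$ if served by $o$, cost $2R+1$ if served by any center of $C$, and a larger cost otherwise. However the groups are placed, their costs under $C$ are the prescribed ones, and $\OPT=1$.

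A neighbor of $C$ closes a set $A\subseteq C$ and opens a set $B\subseteq O$ with $|A|=|B|=j\le t<|C|$. The new level of a level-$r$ group placed on $(o,c)$ is exactly
\[
\begin{cases}
0&\text{if }o\in B,\\
\min(r+1,R)&\text{if }o\notin B\text{ and }c\in A,\\
r&\text{otherwise.}
\end{cases}
\]

\paragraph{Placing the groups.}
Fix $z\in Z$. Give each edge of $E$ exactly $M_r-M_{r+1}$ slots of rank $r$, for $0\le r\le R$. There are $M_r|E|$ slots of rank at least $r$. By sorting, we can fill all slots with distinct groups so that each group's level is at least the rank of its slot. Place these groups, at their actual levels, on the edges of their slots. Place the remaining groups arbitrarily.

Consider a neighbor and a level $1\le r\le R$. A group in a slot of rank at least $r$ still has level at least $r$ unless its edge meets $B$. A group in a slot of rank $r-1$ reaches level at least $r$ if its edge meets $A$ but not $B$. The number of groups of level at least $r$ is therefore at least
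\[
M_r\bigl(|E|-(b+1)\Delta j\bigr)+(M_{r-1}-M_r)(b-2)\Delta j\ge M_r|E|,
\]
by the choice of $\rho$. The condition for $r=0$ always holds. So the neighbor's cost vector belongs to $Z$.
\end{proof}

\section{The optimal locality gap}\label{sec:exact}
We prove the two bounds of Theorem~\ref{thm:exact} in turn.

\subsection{Upper bound}
Let $\eta=1/\ln\ell$, and define $\theta\in(0,1)$ by $\kappa(e^{2\theta}-1)=1-\eta$. Then $1/\theta=c_t+O(\eta)$. We apply Lemma~\ref{lem:gauge} with
\[
\psi(x)=\exp\bigl((\theta x-p)_+\bigr),\qquad K=2\ell/\eta.
\]
The function $\varphi(y)=\psi(y^{1/p})$ is nondecreasing and convex. Indeed, write $x=y^{1/p}$. Then $\varphi'(y)$ is $0$ for $x<p/\theta$, and for $x>p/\theta$ it equals $(\theta/p)x^{1-p}e^{\theta x-p}$, which is increasing on that range.

Suppose that $\OPT\le1$ and $\Psi(z)=K$, and use the family from Lemma~\ref{lem:swaps}. Fix a group $i$ and put $y=z_i^p$. Each $a_i(B)$ lies in $[0,a_i(O)]$, and $\sum\mu(A,B)a_i(B)=a_i(O)$. Bounding $\varphi$ by a chord and using \eqref{eq:totals}, we get
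\[
\sum\mu(A,B)\bigl(\varphi(y-a_i(B))-\varphi(y)\bigr)\le\varphi(y-a_i(O))-\varphi(y)\le\psi(1)-\psi(z_i).
\]
Likewise, each $g_i(A)$ lies in $[0,g_i(C)]$, and $\sum\mu(A,B)g_i(A)\le\kappa g_i(C)$. Hence
\[
\sum\mu(A,B)\bigl(\varphi(y+g_i(A))-\varphi(y)\bigr)\le\kappa\bigl(\psi(z_i+2)-\psi(z_i)\bigr)\le(1-\eta)\psi(z_i).
\]
Since $\psi(1)=1$, inequality \eqref{eq:split} bounds the drift of group $i$ by $1-\eta\psi(z_i)$. The drifts sum to at most $\ell-\eta K<0$. By Lemma~\ref{lem:gauge}, the locality gap is at most
\[
(p+\ln K)/\theta=c_t\ln\ell+O(p+\log\log\ell).
\]

\subsection{Lower bound for \texorpdfstring{$p=1$}{p=1}}
\paragraph{The metric.}
Put $b=\lceil\ln\ell\rceil\ge3$ and $m=b^2t$. Take $m$ disjoint stars, each with a \emph{hub} and $t+1$ leaves, and let $\Lambda$ be the set of all leaves. Add a complete bipartite graph on new sets $O_0$ and $C_0$, where $|O_0|=bt$ and $|C_0|=(m+b)t$. Subdivide every edge by a midpoint into two edges of length $1$. The metric is the shortest-path distance, truncated at $4$.

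Let $O=\Lambda\cup O_0$, let $C$ consist of $C_0$ and the hubs, and let $F=O\cup C$. Both $O$ and $C$ have $k=m(t+1)+bt$ points. A midpoint is at distance $1$ from the two ends of its edge and at distance at least $3$ from the rest of $F$. A leaf is at distance $2$ from its hub and at distance $4$ from all other points of $F$.

\paragraph{The groups.}
We use two kinds of groups of \emph{level} $r$. An \emph{ordinary} group is specified by a triple $(\lambda,o,c)\in\Lambda\times O_0\times C_0$. It has weight $r$ at $\lambda$ and weight $1$ at the midpoint between $o$ and $c$. A \emph{reserve} group is specified by a leaf $\lambda$. It has weight $r$ at $\lambda$ and weight $1$ at the midpoint between $\lambda$ and its hub. Either kind has cost $2r+1$ under $C$, cost $1$ under $O$, and cost at least $1$ under every solution. Thus $\OPT=1$.

Let $P=|\Lambda||O_0||C_0|=O(b^5t^5)$, and let
\[
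\rho=1+\frac{|C_0|}{(1-1/b)\bigl(|\Lambda|-(t+1)^2\bigr)}
=1+\frac{t}{t+1}\cdot\frac{m+b}{(1-1/b)(m-t-1)}.
\]
Then $\rho\ge3/2$ and $\rho=\frac{2t+1}{t+1}+O(1/b)$. For $R=\lfloor\log_\rho(\ell/(24P))\rfloor$, it follows that
\begin{equation}\label{eq:height}
2R+1\ge c_t\ln\ell-O(\log t+\log\log\ell).
\end{equation}
If $R<1$, there is nothing to prove, so assume $R\ge1$.

We create the groups from the top level down, writing $N_r$ for the number of groups of level at least $r$. Level $R$ has $P$ ordinary groups. For $r=R,\dots,1$, the number of ordinary groups of level $r-1$ is the least multiple of $P$ that is at least $(\rho-1)N_r$. If $r\le3$, level $r-1$ also gets $N_r$ reserve groups. All these numbers are multiples of $P$. On each level, we spread the ordinary groups evenly over the triples and the reserve groups evenly over the leaves.

We always have $N_{r-1}\ge\rho N_r$. Also, $N_{r-1}+2P\le\rho(N_r+2P)$ for $r\ge4$, and the same holds with $2\rho$ in place of $\rho$ for $r\le3$. Hence $N_0\le24P\rho^R\le\ell$. Add arbitrary ordinary groups of level $0$ until there are $\ell$ groups. Let $Z$ consist of all permutations of $z(C)$.

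\paragraph{The effect of a swap.}
We show that, for every neighbor and every $1\le r\le R$, at least $N_r$ groups have cost at least $2r+1$. Since all costs are at least $1$, the neighbor's cost vector then dominates a permutation of $z(C)$. Renaming the groups handles the other members of $Z$, so $Z$ is a trap with optimum $1$.

Suppose the swap closes $j_0$ centers of $C_0$ and $j_1$ hubs. It opens $j_0+j_1\le t$ points of $O$. Call a leaf \emph{stranded} if its hub is closed and the leaf is not opened. Each star has $t+1$ leaves, so at least $j_1$ leaves are stranded. At most $t+t(t+1)<(t+1)^2$ leaves are opened or stranded.

The cost of a group can decrease only if its leaf is opened. So at most $(j_0+j_1)N_r/|\Lambda|$ groups drop below cost $2r+1$. Two disjoint sets of groups from lower levels replace them.

First, an ordinary group of level $r-1$ gains at least $2$ if its center $c$ is closed, its center $o$ is not opened, and its leaf is neither opened nor stranded. The number of these groups is at least
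\[
(\rho-1)N_r\cdot\frac{j_0}{|C_0|}\cdot\Bigl(1-\frac1b\Bigr)\cdot\frac{|\Lambda|-(t+1)^2}{|\Lambda|}=\frac{j_0N_r}{|\Lambda|}.
\]

Second, consider groups whose leaf is stranded. If $r\le3$, such a reserve group of level $r-1$ has new cost at least $4(r-1)+3\ge2r+1$, and level $r-1$ has $N_r$ reserve groups in all. If $r\ge4$, such a group of level $r-2$ or $r-1$ has new cost at least $4(r-2)+1\ge2r+1$, and these two levels have $N_{r-2}-N_r\ge(\rho^2-1)N_r\ge N_r$ groups in all. In both cases the groups are spread evenly over the leaves, so at least $j_1N_r/|\Lambda|$ of them reach cost $2r+1$.

The gains cover the losses, and so $Z$ is a trap. Lemma~\ref{lem:trap} and \eqref{eq:height} complete the proof of Theorem~\ref{thm:exact}. \qed

\section{Local search with large swaps}\label{sec:large}
In this section we prove Theorem~\ref{thm:large}. We may assume that $\ell$ is large.

\subsection{Lower bound for every swap size}
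Let $R$ be the largest integer with $e\,(R+1)!\le\ell-1$. Then $R=(1+o(1))\ln\ell/\ln\ln\ell$. Put $N=tR^2$ and $k=N+1$.

\paragraph{The metric.}
For $j=0,\dots,N$, \emph{site} $j$ consists of three points on the line: the candidate centers $c_j=jD$ and $o_j=jD+2$, and their midpoint. The spacing $D$ will be chosen large. Let $C=\{c_0,\dots,c_N\}$. Call a solution \emph{regular} if it has one center in each site.

A group is specified by four nonnegative numbers $(\alpha,\alpha',\beta,\beta')$. It has weight $\alpha/2^p$ at $o_0$ and $\alpha'/2^p$ at $c_0$. For each $j\ge1$, it has weight $\beta/(2^pN)$ at $o_j$ and $\beta'/(2^pN)$ at $c_j$. It also has weight $1/(Rk)$ at every midpoint. Define the \emph{load} of group $i$ as $z_i^p-1/R$. If a regular solution uses $o_j$ in a $\delta$ fraction of the sites $j\ge1$, the load is
\begin{equation}\label{eq:load}
(1-\delta)\beta+\delta\beta'+
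\begin{cases}\alpha&\text{if it uses }c_0,\\ \alpha'&\text{if it uses }o_0.\end{cases}
\end{equation}
A solution that is not regular leaves some site empty. We choose $D$ so large that every load then exceeds $R(R+1)$.

\paragraph{The trap.}
A \emph{team of rank $r$} is a set of $r+1$ groups whose loads sum to $r(r+1)$. Put $T_r=(R+1)!/(r+1)!$. Let $Z$ consist of the cost vectors with the following properties.
\begin{itemize}
\item All loads are nonnegative multiples of $1/N$, and group $\ell$ has load $1+1/R$.
\item The other groups can be partitioned into teams of ranks $0,\dots,R$, with exactly $T_r$ teams of rank $r$ for each $1\le r\le R$.
\end{itemize}
Since $\sum_{r=0}^R(r+1)T_r\le e\,(R+1)!\le\ell-1$, the set $Z$ is nonempty, and every such partition has at least $T_0$ teams of rank $0$. All loads are at most $R(R+1)$, so $Z$ is finite. The team of rank $R$ contains a group of load at least $R$.

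Fix $z\in Z$ and a partition into teams. In each team of rank $r$, choose a \emph{captain} whose load is at least $r$. Give a group of load $v$ the parameters
\[
(\alpha,\alpha',\beta,\beta')=
\begin{cases}
(v-r,\ 1+1/R,\ r,\ 0)&\text{if it is a captain of rank }r,\\
(v,\ 0,\ 0,\ 1)&\text{if it is another member of a team},\\
(v,\ v,\ 0,\ 0)&\text{if it is group }\ell.
\end{cases}
\]
By \eqref{eq:load}, $z(C)=z$. Under $\{o_0,\dots,o_N\}$, all loads are at most $1+1/R$, and group $\ell$ never has a smaller load. Thus $\OPT^p=1+2/R$.

\paragraph{The effect of a swap.}
The cost vector of a neighbor that is not regular dominates $z$. A regular neighbor has $\delta\le t/N=1/R^2$, and $\delta$ is a multiple of $1/N$.

Suppose it uses $c_0$. In a team of rank $r$, the captain loses $\delta r$ and each of the other $r$ members gains $\delta$. The loads remain nonnegative and each team keeps its sum, so the new vector lies in $Z$.

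Suppose it uses $o_0$. Each captain of rank $r$ now has load $(1-\delta)r+1+1/R\ge r+1$. For $0\le r<R$, take $T_r=(r+2)T_{r+1}$ captains of rank $r$, lower their loads to $r+1$, and divide them into $T_{r+1}$ teams of rank $r+1$. Lower all other loads to $0$, except that of group $\ell$. This gives a member of $Z$ that the neighbor's cost vector dominates.

Hence $Z$ is a trap, and Lemma~\ref{lem:trap} gives $\Gamma_p(\ell,t)^p\ge R/(1+2/R)\ge R-2$.

\subsection{Upper bound for \texorpdfstring{$p=1$ and $t\ge\ell$}{p=1 and t at least l}}
Define $\theta$ by $e^{4\theta}=\ln\ell/(\ln\ln\ell)^2$; for large $\ell$ we have $\theta\ge1$. Put $Q=e^{2\theta}$ and $h=30Q^2$. We apply Lemma~\ref{lem:gauge} with $\psi(x)=e^{\theta x}$ and $K=20\ell Qe^{\theta h}$. Suppose that $\OPT\le1$ and $\Psi(z)=K$. By \eqref{eq:totals}, $g_i(C)\le2$ for every $i$.

Call group $i$ \emph{concentrated} if $a_i(\{o\})\ge3$ for some $o\in O$. Form $B^*$ by taking one such $o$ for each concentrated group, so that $|B^*|\le\ell\le t$. Since $|\gamma(O\setminus B^*)|\le k-|B^*|$, there is a safe pair $(A^*,B^*)$. We use this pair at rate $1$. We also use the single swaps given by Lemma~\ref{lem:swaps} for swap size $1$, with their rates divided by $4Q$.

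We bound the drift of group $i$ in units of $\psi(z_i)$. For $0\le g\le2$, we have $e^{\theta g}-1\le gQ/2$. Each center is closed by single swaps at rate at most $1/(2Q)$. So the increases in \eqref{eq:split} caused by single swaps total at most $1/2$.

If $i$ is concentrated, the pair $(A^*,B^*)$ lowers its cost by at least $1$. Its drift is then at most $e^{-1}-1+1/2<-1/10$.

Otherwise, the pair $(A^*,B^*)$ contributes at most $Q-1$. For $0\le a\le3$, we have $1-e^{-\theta a}\ge0.3a$. By \eqref{eq:totals}, the decreases caused by single swaps therefore total at least $0.3(z_i-1)/(4Q)$. If $z_i\ge h$, this is at least $2Q$, and the drift is again below $-1/10$. If $z_i<h$, the drift is at most $Q-1/2$.

In all cases, the drift of group $i$ is at most $-\psi(z_i)/10+Qe^{\theta h}$ in absolute terms. The drifts sum to at most $-K/20$. By Lemma~\ref{lem:gauge}, the locality gap is at most
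\[
\frac{\ln K}{\theta}=h+2+\frac{\ln(20\ell)}{\theta}=(4+o(1))\frac{\ln\ell}{\ln\ln\ell}.
\]
This completes the proof of Theorem~\ref{thm:large}. \qed

\appendix
\section{\texorpdfstring{$\ell_1$-Clustering: gap $3+\varepsilon$ with $O(\ell/\varepsilon^3)$}{l1-Clustering: gap near 3 with linearly many} additional centers}\label{sec:extra}
Like \citet{AMS}, we use additional centers to deal with swaps that change the cost of some group by a large amount. A barrier potential limits the total rate of such swaps to $O_\varepsilon(\ell)$.

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Let $H=1+\frac{2\kappa}{1-\varepsilon}+2\varepsilon$. Then $H\le3+2/t+10\varepsilon\le10$. We apply Lemma~\ref{lem:gauge} with $K=\ell/\varepsilon$ and $\psi(x)=1/(H-x)$ for $x<H$, setting $\psi(x)=\infty$ otherwise. The resulting gap is at most $H$, so it remains to verify the hypothesis of the lemma.

Suppose that $\OPT\le1$ and $\sum_i\psi_i=K$, where $\psi_i=\psi(z_i)$. For $0\le a\le z_i$ and $0\le g<1/\psi_i$, we have
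\begin{equation}\label{eq:barrier}
\psi(z_i+g)-\psi_i=\frac{g\psi_i^2}{1-g\psi_i},\qquad
\psi_i-\psi(z_i-a)=\frac{a\psi_i^2}{1+a\psi_i}.
\end{equation}

\paragraph{Choosing the swaps.}
Start with the family from Lemma~\ref{lem:swaps}, and call its $s$ unused centers in $C\setminus\gamma(O)$ \emph{spare}. A spare center forms a safe pair with any $o\in O$. Call $A\subseteq C$ \emph{risky} if $\sum_i\psi_ig_i(A)>\varepsilon$. By \eqref{eq:totals}, $\sum_i\psi_ig_i(C)\le2K$. So the pairs with risky $A$ have total rate at most $2\kappa K/\varepsilon\le4K/\varepsilon$, and at most $2K/\varepsilon$ spare centers are risky as singletons. At least $9tK/\varepsilon$ spare centers are not risky.

Delete the pairs with risky $A$, and add two kinds of single swaps that close non-risky spare centers. \emph{Replacement} swaps restore the total rate of each $o\in O$ to $1$. Their total rate is at most $4tK/\varepsilon$. \emph{Extra} swaps open each $o$ at a further rate of $t\sum_i\psi_ia_i(\{o\})$. Their total rate is at most $t\sum_i\psi_iz_i\le10tK\le5tK/\varepsilon$. We spread both kinds evenly over the non-risky spare centers, so that each of these is closed at rate at most $1$. Every center of $C$ is now closed at rate at most $\kappa$.

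\paragraph{Bounding the drift.}
Fix a group $i$ and use \eqref{eq:split}. No remaining set $A$ is risky, so by \eqref{eq:barrier} the increases total at most $2\kappa\psi_i^2/(1-\varepsilon)$.

For the decreases, put $\xi_o=\psi_ia_i(\{o\})$ and $\xi_B=\sum_{o\in B}\xi_o$. A pair $(A,B)$ gives a decrease of $\psi_i\xi_B/(1+\xi_B)$. Since $|B|\le t$, the Cauchy--Schwarz inequality gives
\[
\frac{\xi_B}{1+\xi_B}=\xi_B-\frac{\xi_B^2}{1+\xi_B}\ge\sum_{o\in B}\Bigl(\xi_o-\frac{t\xi_o^2}{1+\xi_o}\Bigr).
\]
The retained and replacement swaps together open each $o$ at rate exactly $1$. The extra swaps open $o$ at rate at least $t\xi_o$, which cancels the subtracted terms. The decreases therefore total at least $\psi_i\sum_o\xi_o\ge\psi_i^2(z_i-1)$.

The drift of group $i$ is thus at most
\[
\psi_i^2\Bigl(\frac{2\kappa}{1-\varepsilon}+1-z_i\Bigr)=\psi_i^2(H-z_i-2\varepsilon)=\psi_i-2\varepsilon\psi_i^2.
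\]
Since $\sum_i\psi_i^2\ge K^2/\ell$, the drifts sum to at most $K-2\varepsilon K^2/\ell=-K<0$, as required.
\end{proof}

\end{document}
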